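# A One-Step Proof for Dual Averaging in Open Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** When agents may enter and leave a network, the dual averaging method DAERON of Hsieh, Iutzeler, Malick and Mertikopoulos has a running loss of order $1/\sqrt T$ under bounded delays. We derive their theorem, with the same learning rate and constants, by summing one elementary inequality. No regret theorem is used, and the only outside fact needed is that Euclidean projection is non-expansive.

## I. Introduction

In decentralized optimization, a group of agents minimizes a sum of local costs by passing messages. Dual averaging [1], [2] suits this task because its iterates do not depend on the order in which subgradients arrive. This is especially useful in *open* networks, whose membership changes during the computation; see [3], [4] for other approaches to such systems. Hsieh, Iutzeler, Malick and Mertikopoulos [5] proposed the method DAERON for this setting and bounded its running loss.

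The existing analyses rest on a separate regret theorem. The proof in [5] builds an undelayed trajectory, imports the regret bound of dual averaging [6, Prop. 2] for it, and transfers that bound to the agents through their maximal distance to the trajectory. The companion result [7, Prop. 20] bounds the "effective" regret of delayed dual averaging, then converts it to a collective regret by a further lemma. For a single learner with delays, recent proofs likewise reduce to an optimistic algorithm [8] or to an undelayed one [9], [10].

In this paper, we dispense with the regret theorem by leaving the comparator free. Once the regret is linearized and penalized, *the worst comparator is the point that DAERON would output from all the subgradients computed so far*. It differs from each agent's point only through a few recent subgradients, so the latest round adds little regret against it. Summing over rounds finishes the proof. There is no conjugate function, no smoothness or Bregman inequality, and no stability estimate for consecutive iterates. One Lipschitz bound pays for the delays, the disagreement between agents, and the step itself.

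The ingredients have precedents. Our potential is a variant of Nesterov's gap function [1]. Evaluating two successive potentials at the newer optimizer is the step behind the be-the-leader lemma of Kalai and Vempala [11]. The closest use of this look-ahead under delays is by György and Joulani [12], for a single bandit learner; see also [13]. Non-expansiveness and the final arithmetic–geometric mean estimate are used as in [5]. Our contribution is to apply the look-ahead step directly to the network's loss, where it replaces the intermediate results of [5], [7].

Sections II and III recall the problem and the algorithm. Section IV contains the whole proof. Section V, which the proof does not need, shows that the same step yields the best coefficient in the underlying regret inequality. Section VI concludes.

## II. The Open Network

### A. Model

Each agent $i$ has a cost $f_i:\mathbb R^d\to\mathbb R$, and all agents share a nonempty constraint set $\mathcal X\subseteq\mathbb R^d$. In round $t=1,2,\dots$, the active agents form a finite nonempty set $\mathcal V_t$ of size $m_t$. For a horizon $T$, put
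$$
\overline m=\frac1T\sum_{t=1}^T m_t,\qquad m_{\rm QM}=\Big(\frac1T\sum_{t=1}^T m_t^2\Big)^{1/2}.
$$

### B. Quantity of Interest

Agent $i\in\mathcal V_t$ holds a point $x_{i,t}\in\mathcal X$. Let $x_t^{\rm ref}$ be any one of the points held in round $t$. The *running loss* is
$$
\overline{\mathbf{Loss}}(T)=\frac1{\overline mT}\sum_{t=1}^T\sum_{i\in\mathcal V_t}\big(f_i(x_t^{\rm ref})-f_i(u^\star)\big),\tag{1}
$$
where, as in [5], $u^\star$ minimizes $\sum_{t\le T}\sum_{i\in\mathcal V_t}f_i$ over $\mathcal X$.

## III. The DAERON Method

### A. Algorithm

Let $\mathcal H_t=\{(j,s):1\le s\le t,\ j\in\mathcal V_s\}$ index the subgradients of the first $t$ rounds. For $t\le0$, set $\mathcal H_t=\emptyset$ and $m_t=0$. Fix a starting point $x_1$ and a learning rate $\eta>0$, and let $\Pi_{\mathcal X}$ be the Euclidean projection. For a finite index set $\mathcal S$, write
$$
x(\mathcal S)=\Pi_{\mathcal X}\Big(x_1-\eta\sum_{(j,s)\in\mathcal S}g_{j,s}\Big).\tag{2}
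$$
In round $t$, agent $i\in\mathcal V_t$ knows the subgradients indexed by some $\mathcal S_{i,t}\subseteq\mathcal H_{t-1}$. It sets $x_{i,t}=x(\mathcal S_{i,t})$, computes $g_{i,t}\in\partial f_i(x_{i,t})$, and exchanges subgradients with other agents. A newcomer copies the index set of an agent already present.

### B. Assumptions

The hypotheses are those of [5].

**Assumption 1.** The set $\mathcal X$ is closed and convex, and all the costs are convex and $G$-Lipschitz. In particular, $\|g_{i,t}\|\le G$.

**Assumption 2.** No delay exceeds $\tau$ rounds: $\mathcal H_{t-\tau-1}\subseteq\mathcal S_{i,t}$ for all $t$ and all $i\in\mathcal V_t$.

## IV. Analysis

### A. The general case

**Theorem 1** ([5, Th. 1]). *Under Assumptions 1 and 2, let $r_0>0$ and run DAERON with*
$$
\eta=\frac{r_0}{m_{\rm QM}\,G\sqrt{(3\tau+1)T}}.
$$
*Then, with $r=\|u^\star-x_1\|$ and $\alpha=\max\big(r/(2r_0),\,r_0/r\big)$,*
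$$
\overline{\mathbf{Loss}}(T)\le\frac{m_{\rm QM}}{\overline m}\,\frac{2\alpha rG\sqrt{3\tau+1}}{\sqrt T}.\tag{3}
$$
*If $r=0$, the product $\alpha r$ is read as $r_0$.*

*Proof.* Define
$$
\begin{aligned}
\Delta_{i,t}(u)&=f_i(x_t^{\rm ref})-f_i(x_{i,t})+\langle g_{i,t},x_{i,t}-u\rangle,\\
R_t(u)&=\sum_{(i,s)\in\mathcal H_t}\Delta_{i,s}(u)-\frac{\|u-x_1\|^2}{2\eta}.
\end{aligned}
$$
Up to an additive constant, $R_t(u)=-\frac1{2\eta}\|u-x_1+\eta\sum_{\mathcal H_t}g_{i,s}\|^2$. Hence $R_t$ attains its maximum over $\mathcal X$ at $z=x(\mathcal H_t)$.

Let $d_t=m_{t-\tau}+\dots+m_{t-1}$. By Assumption 2, the index sets of two agents in round $t$ differ in at most $d_t$ elements, and each differs from $\mathcal H_t$ in at most $d_t+m_t$ elements. Since projection is non-expansive, changing one element of $\mathcal S$ moves $x(\mathcal S)$ by at most $\eta G$. Therefore
$$
\begin{aligned}
\max_{\mathcal X}R_t-\max_{\mathcal X}R_{t-1}
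&\le R_t(z)-R_{t-1}(z)=\sum_{i\in\mathcal V_t}\Delta_{i,t}(z)\\
&\le G\sum_{i\in\mathcal V_t}\big(\|x_t^{\rm ref}-x_{i,t}\|+\|x_{i,t}-z\|\big)\\
&\le\eta G^2m_t(2d_t+m_t).
\end{aligned}\tag{4}
$$
Sum over $t$, starting from $R_0\le0$, and use $m_sm_t\le(m_s^2+m_t^2)/2$:
$$
\max_{\mathcal X}R_T\le\eta G^2\sum_{\substack{1\le s,t\le T\\|s-t|\le\tau}}m_sm_t\le(2\tau+1)\,\eta G^2\sum_{t=1}^Tm_t^2.
$$
By convexity, $f_i(x_t^{\rm ref})-f_i(u)\le\Delta_{i,t}(u)$. So for every $\eta>0$ and $u\in\mathcal X$,
$$
\sum_{t=1}^T\sum_{i\in\mathcal V_t}\big(f_i(x_t^{\rm ref})-f_i(u)\big)\le\frac{\|u-x_1\|^2}{2\eta}+(2\tau+1)\,\eta G^2\sum_{t=1}^Tm_t^2.\tag{5}
$$
For $u=u^\star$ and the stated $\eta$, the right side is at most $\big(\frac{r^2}{2r_0}+r_0\big)m_{\rm QM}G\sqrt{(3\tau+1)T}$. Both terms in the parentheses are at most $\alpha r$, and dividing by $\overline mT$ gives (3). ∎

The maximizer $z$ coincides with the virtual iterate $\tilde x_{t+1}$ of [5], but we never need a regret bound for that sequence. The coefficient $2\tau+1$ in (5) replaces the $3\tau+1$ of [5]. We do not claim this coefficient itself as new; compare [7, Prop. 20].

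**Remark 1 (A misprint).** The statement in [5] prints $r=\|u^\star-x_1\|^2$, whereas its proof gives (3) for the unsquared distance. The squared version is false in general. Take one agent, $\mathcal X=\mathbb R$, $f(x)=|x-1/4|$, $x_1=0$, $T=G=1$, $\tau=0$ and $r_0=1/16$. The loss is $1/4$, while the printed bound is $1/8$. When $\|u^\star-x_1\|\ge1$, the printed version follows from Theorem 1, because $2\alpha r=\max(r^2/r_0,2r_0)$ is nondecreasing in $r$.

**Remark 2 (Unknown horizon).** The proof also covers a common nonincreasing rate $\eta_t$, an extension announced without details in [5]. Use $\eta_t$ in $R_t$ and in (2) during round $t$, with $\eta_0=\eta_1$. The penalty grows with $t$, so the equality in (4) becomes "$\le$", and (4) holds with $\eta_t$. Since $\eta_{\max(s,t)}m_sm_t\le(\eta_sm_s^2+\eta_tm_t^2)/2$, the right side of (5) becomes
$$
\frac{\|u-x_1\|^2}{2\eta_T}+(2\tau+1)G^2\sum_{t=1}^T\eta_tm_t^2.
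$$
Take $Q_t=\sum_{s\le t}m_s^2$ and $\eta_t=r_0/\big(G\sqrt{(2\tau+1)Q_t}\big)$. As $m_t^2/\sqrt{Q_t}\le2(\sqrt{Q_t}-\sqrt{Q_{t-1}})$, we get for every $T$
$$
\overline{\mathbf{Loss}}(T)\le\frac{m_{\rm QM}}{\overline m}\Big(\frac{r^2}{2r_0}+2r_0\Big)\frac{G\sqrt{2\tau+1}}{\sqrt T}.
$$

### B. A fixed set of agents

Suppose that $\mathcal V_t=\mathcal V$ has $m$ elements for all $t$, and let $f=\frac1m\sum_{i\in\mathcal V}f_i$. Choose $r_0=r>0$ and keep the same reference agent $i$ throughout. Theorem 1 and Jensen's inequality recover the corollary of [5]:
$$
f\Big(\frac1T\sum_{t=1}^Tx_{i,t}\Big)-\min_{\mathcal X}f\le\frac{2rG\sqrt{3\tau+1}}{\sqrt T}.
$$

## V. Sharpness

We now measure how much the short argument gives away. The answer concerns the untuned inequality (5), not the constant in (3).

**Proposition 1.** *For each $\tau\ge0$, the smallest coefficient that can replace $2\tau+1$ in (5), over all instances, is $2\tau+\frac12$.*

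*Proof.* For the upper bound, pass from $R_{t-1}$ to $R_t$ in $N$ equal steps. Completing the square as before shows that the maximizer of $R_{t-1}+\frac kN\sum_{i\in\mathcal V_t}\Delta_{i,t}$ over $\mathcal X$ lies within $\eta G(d_t+\frac kNm_t)$ of every $x_{i,t}$. As in (4), the $k$-th step raises the maximum by at most $\frac1N\eta G^2m_t(2d_t+\frac kNm_t)$. Summing over $k$ and letting $N\to\infty$ improves (4) to $\eta G^2m_t(2d_t+\frac12m_t)$, which gives the coefficient $2\tau+\frac12$.

For the lower bound, we make the network circle the origin of $\mathcal X=\mathbb R^2$, with $G=1$. Fix an integer $n\ge1$ and $\theta\in(0,\pi)$. For $t\in\mathbb Z$, set
$$
\rho=\frac{\eta n}{2\sin(\theta/2)},\qquad y_t=\rho(\cos t\theta,\sin t\theta),\qquad v_t=\frac{y_t-y_{t+1}}{\eta n}.
$$
Then $\|v_t\|=1$ and $\langle v_t,y_s\rangle=\rho\sin\big((t-s+\frac12)\theta\big)$. Start at $x_1=y_1$.

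There are two permanent agents, both with zero cost. The first is the reference agent and receives each subgradient at the end of the round in which it is computed. The second receives it $\tau$ rounds later. In each round $t$, a further $n$ agents join for that round only and copy the second agent's index set. Their cost is
$$
\phi_t(x)=\max\big(\langle v_t,x\rangle,\langle v_t,\sigma_tx\rangle\big),
$$
where $\sigma_t$ is the reflection in the line through $0$ and $p_t=y_{\max(t-\tau,1)}$. This function is convex and $1$-Lipschitz, with $\phi_t(0)=0$ and $v_t\in\partial\phi_t(p_t)$.

By induction, there is a run in which $x_t^{\rm ref}=y_t$ and the newcomers of round $t$ sit at $p_t$ and return $v_t$. Round $t$ contributes $n\phi_t(y_t)\ge n\langle v_t,y_t\rangle\ge0$ to the regret against $u=0$. For $t>\tau$ we have $\sigma_ty_t=y_{t-2\tau}$, so the contribution is at least $n\rho\sin\big((2\tau+\frac12)\theta\big)$. Any valid coefficient $c$ thus satisfies, for $T>\tau$,
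$$
(T-\tau)\,\eta n^2\,\frac{\sin\big((2\tau+\frac12)\theta\big)}{2\sin(\theta/2)}\le\frac{\rho^2}{2\eta}+c\,\eta\,(n+2)^2T.
$$
Divide by $\eta n^2T$. Letting $T\to\infty$, then $\theta\to0$ and $n\to\infty$, gives $c\ge2\tau+\frac12$. ∎

## VI. Conclusion

The convergence theorem for DAERON follows from the single step (4), in which the worst comparator is treated as one more, fully informed, agent. The same step handles decreasing learning rates and, when subdivided, gives the best coefficient in (5). It relies on the agents of a round sharing one learning rate. A natural next question is whether agent-dependent rates admit an equally short treatment.
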